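# Stability of Sequential Lateration via the Mean Value Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential lateration embeds a weighted graph by placing a clique with classical scaling and then locating the other nodes, one at a time, from their neighbors. Arias-Castro and Vishwanath (2023) proved that, for a lateration graph whose latent points are in general position, small noise causes at most a proportional error in the embedding. We give a short, self-contained proof of their theorem that uses no matrix perturbation theory. Up to congruence, the procedure is a smooth function of its input, and it is exact when there is no noise. The bound, with continuous constants, then follows from the mean value theorem. Their bound for stress minimization takes a few more lines.

## 1 Introduction

Multidimensional scaling (MDS) is the task of finding points in a Euclidean space whose distances match given dissimilarities. When only some pairs are measured, it also goes by the names of graph realization and sensor network localization [4]. Since measurements are rarely exact, one wants to know how their errors affect the points that a method returns.

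### 1.1 Setting

Fix a dimension $p$ and an undirected graph with node set $[n]=\{1,\dots,n\}$ and edge set $\mathcal E$. Each edge carries a dissimilarity $d_{ij}$, and we collect the squares in a vector $\delta=(d_{ij}^2)\in\mathbb R^{\mathcal E}$. A configuration $z=(z_1,\dots,z_n)$ of points of $\mathbb R^p$ is regarded as a vector in $\mathbb R^{np}$, and its squared edge lengths are

$$f(z)=\big(\|z_i-z_j\|^2\big)_{(i,j)\in\mathcal E}.$$

Norms are Euclidean for vectors and operator norms for matrices. As in [3], the data come from a latent configuration $x$ and a noise vector $\varepsilon$:

$$\delta=f(x)+\varepsilon. \tag{1.1}$$

A *rigid transformation* is a map $v\mapsto Qv+b$ with $Q$ orthogonal, and two configurations related by such a map are *congruent*. A family of points *spans* if its affine hull is $\mathbb R^p$. A configuration is in *general position* if every $p+1$ of its points span.

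### 1.2 Methods

The procedure we study is assembled from two classical methods; see [2, Algorithms 2 and 3].

*Classical scaling* [7, 11] takes the complete matrix $\Delta$ of squared dissimilarities between $m$ nodes and forms $B=-\frac12H\Delta H$, where $H=I-\frac1m\mathbf 1\mathbf 1^\top$. It returns the rows of the $m\times p$ matrix with columns $\sqrt{\max(\lambda_j,0)}\,u_j$. Here $\lambda_1,\dots,\lambda_p$ are the largest eigenvalues of $B$, and $u_1,\dots,u_p$ are corresponding orthonormal eigenvectors.

*Classical lateration* [5] locates one point from landmarks $y_1,\dots,y_m$ and a vector $t=(t_1,\dots,t_m)$ of squared dissimilarities to them. It returns

$$y=\bar y+\tfrac12Y^\dagger(a-t),\qquad a_i=\frac1m\sum_{j=1}^m\|y_i-y_j\|^2, \tag{1.2}$$

where $\bar y$ is the mean of the landmarks, $Y$ is the matrix with rows $y_i-\bar y$, and $Y^\dagger$ is its pseudo-inverse.

#### Sequential lateration

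A *lateration graph* is a graph whose nodes can be listed so that the first $p+1$ form a clique and each later node has at least $p+1$ neighbors earlier in the list. Such a list is a *laterative ordering*. Sequential lateration embeds a clique and then adds nodes by lateration. Aspnes et al. [4] showed that, on a lateration graph and without noise, this recovers any configuration in general position up to congruence.

### 1.3 Contribution and content

We give a new proof of the main theorem of Arias-Castro and Vishwanath [3, Theorem 2.1], which extends this recovery result to noisy data. The only earlier proof that we know of is theirs. It imports two perturbation bounds from Arias-Castro, Javanmard and Pelletier [2]. The bound for classical scaling rests on a perturbation theorem for the Procrustes problem, and the bound for lateration rests on perturbation theory for the pseudo-inverse. An induction then carries an error constant and a noise threshold from each node to the next.

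Our proof needs neither bound, and it propagates no errors. We show that the procedure is, up to congruence, a smooth left inverse of $f$. The only estimate is one application of the mean value inequality. The constants are defined directly on the space of inputs, which gives their continuity in the edge lengths.

The ingredients are classical. The construction of a simplex from a Gram matrix goes back to Schoenberg [9] and Young and Householder [12], and triangular coordinates for the initial clique are used in the geometric build-up algorithm of Dong and Wu [6]. The exactness of (1.2) is in [5] and [2]. Measuring sensitivity by a derivative is standard in numerical analysis [8]. In MDS, first-order analyses were carried out by Sibson [10] for classical scaling and by de Silva and Tenenbaum [5] for lateration; see also [13]. Closest in spirit, Anderson et al. [1] use the implicit function theorem to study stress minimizers of planar networks with anchors. Our contribution is to observe that smoothness of the whole procedure already yields the theorem of [3].

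Section 2 contains the complete proof. The two sections after it are supplements: Section 3 deduces the bound for stress minimization, and Section 4 gives constants in closed form. We close with a discussion in Section 5.

## 2 Perturbation bound for sequential lateration

A *run* of the procedure in [3] embeds a clique of $p+1$ nodes by classical scaling. Then, for as long as possible, it picks an unplaced node with at least $p+1$ placed neighbors and locates it by (1.2). The landmarks may be all of these neighbors, or any subset of at least $p+1$ of them. A run is *full* if it places every node.

A run that starts from the initial clique of a laterative ordering is full, because the earliest unplaced node in that ordering is always eligible. The variants considered in [3] ('first', 'best', and those in between) all return the output of some full run, so we treat all full runs together.

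**Theorem 2.1** (Arias-Castro and Vishwanath [3])**.** *Assume (1.1), where the graph is a lateration graph and $x$ is in general position. There exist $\sigma>0$ and $A>0$, depending continuously on the edge lengths $(\|x_i-x_j\|:(i,j)\in\mathcal E)$, with the following property. Whenever $\|\varepsilon\|\le\sigma$, the output $y$ of any full run satisfies*

$$\min_{g\text{ rigid}}\ \sum_{i=1}^n\|y_i-g(x_i)\|^2\le A\sum_{(i,j)\in\mathcal E}\varepsilon_{ij}^2 .$$

We first check that the two building blocks are smooth and exact. The eigenvectors in classical scaling need not depend continuously on the input, but on $p+1$ nodes they can be bypassed. Given squared dissimilarities on the clique $[p+1]$, with $\delta_{ii}=0$, define the $p\times p$ matrix

$$G(\delta)_{ij}=\tfrac12\big(\delta_{i,p+1}+\delta_{j,p+1}-\delta_{ij}\big).$$

When $G(\delta)$ is positive definite, let $G(\delta)=LL^\top$ be its Cholesky factorization. Let $s(\delta)$ be the configuration made of the rows $s_1,\dots,s_p$ of $L$ and the point $s_{p+1}=0$.

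**Lemma 2.2.**

*(a) The map $s$ is smooth on the open set where $G(\delta)$ is positive definite.*

*(b) On that set, classical scaling returns a configuration congruent to $s(\delta)$.*

*(c) If $\delta_{ij}=\|z_i-z_j\|^2$ for some $z_1,\dots,z_{p+1}\in\mathbb R^p$, then $G(\delta)$ is positive definite exactly when these points span, and in that case $s(\delta)$ is congruent to them.*

*Proof.* (a) The matrix $G(\delta)$ is linear in $\delta$. The Cholesky recursion uses only sums, products, divisions by positive numbers, and square roots of positive numbers.

For the other parts, recall that two families of vectors in $\mathbb R^p$ with the same Gram matrix differ by an orthogonal map.

(b) Since $\langle s_i,s_j\rangle=G(\delta)_{ij}$ for $i,j\le p$, we have $\|s_i-s_j\|^2=\delta_{ij}$ for all $i,j\le p+1$. Therefore $B=-\frac12H\Delta H$ is the Gram matrix of the centered points $s_i-\bar s$. It is positive semidefinite of rank at most $p$, so classical scaling discards no nonzero eigenvalue, and its output also has Gram matrix $B$.

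(c) Here $G(\delta)$ is the Gram matrix of the $p$ vectors $z_i-z_{p+1}$. ∎

**Lemma 2.3.** *On the open set of inputs whose landmarks span, classical lateration has the following properties.*

*(a) Its output is a smooth function of $(y_1,\dots,y_m,t)$.*

*(b) A rigid transformation of the landmarks moves the output by the same transformation.*

*(c) If $t_i=\|z-y_i\|^2$ for all $i$, then the output is $z$.*

*Proof.* (a) The landmarks span exactly when $\det(Y^\top Y)\ne0$, and then $Y^\dagger=(Y^\top Y)^{-1}Y^\top$.

(b) Replacing each $y_i$ by $Qy_i+b$ leaves $a$ unchanged, turns $\bar y$ into $Q\bar y+b$, and turns $Y^\dagger$ into $QY^\dagger$.

(c) For any $z\in\mathbb R^p$, expanding squares around $\bar y$ gives

$$\|z-y_i\|^2=a_i-2\langle y_i-\bar y,\,z-\bar y\rangle+c,$$

where $c$ does not depend on $i$. Since $Y^\dagger Y=I$ and $Y^\dagger\mathbf 1=0$, formula (1.2) becomes

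$$y-z=\tfrac12Y^\dagger\big(\|z-y_i\|^2-t_i\big)_{i=1}^m. \tag{2.1}$$

Under the hypothesis of (c), the right-hand side vanishes. ∎

*Proof of Theorem 2.1.* The *schedule* of a full run is the order in which it places the nodes, together with the set of nodes it uses as landmarks at each step. Fix a schedule, and label the nodes in the order of placement.

*Smoothness.* Follow the schedule, but start from $s(\delta)$ instead of the output of classical scaling. Let $U\subset\mathbb R^{\mathcal E}$ be the set of inputs for which $G(\delta)$ is positive definite and every family of landmarks in this modified run spans. For $\delta\in U$, let $F(\delta)\in\mathbb R^{np}$ be the result. By Lemmas 2.2(a) and 2.3(a), $F$ is a composition of finitely many smooth maps with open domains. So $U$ is open and $F$ is smooth. By Lemmas 2.2(b) and 2.3(b),

$$\text{for }\delta\in U,\text{ the output of the actual run is congruent to }F(\delta). \tag{2.2}$$

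*Exactness.* Take the input $f(x)$. By Lemma 2.2(c), the modified run starts from $g(x_1),\dots,g(x_{p+1})$ for some rigid $g$. Once it has produced $g(x_1),\dots,g(x_{k-1})$, the landmarks of node $k$ span by general position, and Lemma 2.3(c) places that node at $g(x_k)$. Hence

$$f(x)\in U,\text{ and }F(f(x))\text{ is congruent to }x. \tag{2.3}$$

*Conclusion.* There are finitely many schedules. The intersection $W$ of their sets $U$ is therefore open, and it depends only on the graph and on $p$. It contains $f(x)$, and it omits $0$ because $G(0)=0$. For $v\in W$, put

$$\sigma(v)=\tfrac12\operatorname{dist}\big(v,\mathbb R^{\mathcal E}\setminus W\big),\qquad A(v)=1+\max_F\ \max_{\|u\|\le1}\big\|DF\big(v+\sigma(v)u\big)\big\|^2,$$

where $F$ ranges over the maps of all schedules and $DF$ is the derivative. Both functions are positive and continuous on $W$. For $A$, this is because a jointly continuous function is maximized over a fixed compact set. Thus $\sigma=\sigma(f(x))$ and $A=A(f(x))$ are continuous in the edge lengths of $x$.

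The closed ball of radius $\sigma$ around $f(x)$ lies in $W$. For every schedule, the mean value inequality on this ball gives

$$\big\|F(f(x)+h)-F(f(x))\big\|^2\le A\|h\|^2\qquad\text{whenever }\|h\|\le\sigma. \tag{2.4}$$

Take $h=\varepsilon$. By (2.2) and (2.3), the two configurations on the left are congruent to $y$ and to $x$, respectively, which proves the theorem. ∎

## 3 Perturbation bound for stress minimization

The *stress* of a configuration $z$ is $\|f(z)-\delta\|^2$. The same left inverse gives the second stability result of [3].

**Theorem 3.1** ([3, Theorem 3.1])**.** *Under the assumptions of Theorem 2.1, let $\sigma$ and $A$ be the constants constructed above. If $\|\varepsilon\|\le\sigma/2$, then every minimizer $z$ of the stress satisfies*

$$\min_{g\text{ rigid}}\ \sum_{i=1}^n\|z_i-g(x_i)\|^2\le4A\|\varepsilon\|^2 .$$

*Proof.* Comparing $z$ with $x$ gives $\|f(z)-\delta\|\le\|\varepsilon\|$. So $h=f(z)-f(x)$ satisfies $\|h\|\le2\|\varepsilon\|\le\sigma$, and $f(z)\in W$. Fix any schedule. In the exactness step above, general position served only to ensure that the initial clique and the landmarks span. For $z$, this is guaranteed by $f(z)\in U$. Hence $F(f(z))$ is congruent to $z$, and (2.3) and (2.4) give the claim. ∎

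## 4 Explicit constants

Theorem 2.1 does not specify its constants, but the proof in [3] yields a bound on $A$ that is exponential in $n$. It is also remarked there that using fewer rounds of lateration should reduce the error. For readers who want formulas, we derive from (2.1) a bound that makes this remark precise. The proofs above do not depend on this section.

As in [2], the *half-width* of $m$ points is the smallest standard deviation of their projections onto a line. It equals $1/\sqrt m$ times the $p$-th singular value of their centered coordinate matrix. Since the standard deviation is a seminorm dominated by the supremum norm, moving each point by at most $e$ changes the half-width by at most $e$.

Fix a schedule. Give depth $1$ to the nodes of the initial clique, and give every other node a depth one more than the largest depth among its landmarks. Let $T$ be the largest depth. Let $\rho$ be the longest edge length of $x$, and let $\omega$ be the smallest half-width, in $x$, of the initial clique and of the landmark sets. Then $0<\omega\le\rho$. Put $K=4\rho/\omega$ and $\eta=\max_{(i,j)\in\mathcal E}|\varepsilon_{ij}|$.

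**Proposition 4.1.** *Under the assumptions of Theorem 2.1, suppose that $\eta\le\omega^2/(2K^T)$. Then there is a rigid transformation $g$ such that the output of a run with this schedule satisfies $\|y_k-g(x_k)\|\le K^\ell\eta/\omega$ for every $\ell$ and every node $k$ of depth $\ell$.*

*Proof.* Write $e_\ell=K^\ell\eta/\omega$. For $1\le\ell\le T$, we have $e_\ell\le\omega/2\le\rho$ and $\eta\le\rho e_\ell$.

Label the initial clique $[p+1]$, translate $x$ so that $x_{p+1}=0$, and let $X$ be the matrix with rows $x_1,\dots,x_p$. Then

$$G(\delta)=X(I+M)X^\top,\qquad M=X^{-1}G(\varepsilon)X^{-\top}.$$

We have $\|G(\varepsilon)\|\le3p\eta/2$, and $\|Xu\|^2\ge(p+1)\omega^2$ for every unit vector $u$. So $\|M\|\le3\eta/(2\omega^2)<1$. The points $z_i=(I+M)^{1/2}x_i$, $i\le p+1$, have the same Gram matrix as $s(\delta)$, so they are congruent to $y_1,\dots,y_{p+1}$ by Lemma 2.2(b). Applying $|\sqrt{1+\lambda}-1|\le|\lambda|$ to the eigenvalues of $M$ gives $\|z_i-x_i\|\le\rho\|M\|\le e_1$. After moving $x$ rigidly, we may thus assume that $\|y_i-x_i\|\le e_1$ on the initial clique.

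Now let $k$ have depth $\ell+1$, and assume inductively that $\|y_i-x_i\|\le e_\ell$ for each of its $m$ landmarks. The placed landmarks have half-width at least $\omega/2$, so they span and $\|Y^\dagger\|\le2/(\omega\sqrt m)$. For each of them,

$$\big|\,\|x_k-y_i\|^2-\delta_{ik}\big|\le e_\ell(2\rho+e_\ell)+\eta\le4\rho e_\ell .$$

Identity (2.1) with $z=x_k$ now gives $\|y_k-x_k\|\le(4\rho/\omega)e_\ell=e_{\ell+1}$. ∎

Since $\eta\le\|\varepsilon\|$, the inequality of Theorem 2.1 holds for this schedule with $\sigma=\omega^2/(2K^T)$ and $A=nK^{2T}/\omega^2$. One always has $T\le n-p$, and $T\le2$ when all other nodes are located directly from the initial clique.

## 5 Discussion

The proof of Theorem 2.1 uses classical lateration only through the three properties in Lemma 2.3. The theorem therefore holds for any lateration rule that is smooth, commutes with rigid transformations, and is exact whenever the landmarks span. One example is the rule that subtracts one distance equation from the others and solves the resulting linear system by least squares.

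The constants are worst-case, as they are in [3]. Neither the smoothness argument nor Proposition 4.1 accounts for the cancellation that one expects when the noise is random and each node has many landmarks.
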